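# Partial Monitoring with Fast and Slow Signals: When Does Delay Matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of every finite partial monitoring game whose feedback arrives late and in pieces. The known reduction for delayed games waits for the feedback of a round and pays a multiplicative price for waiting. We show that only two delays matter: the age $d_{\rm glo}$ at which the signals make the game globally observable, and the age $d_{\rm loc}$ at which they make it locally observable. Against an oblivious adversary, the minimax regret of a nontrivial game over $T$ rounds is
$$\Theta\Big(\sqrt{(d_{\rm glo}+1)T}+(d_{\rm loc}T)^{1/3}\Big),$$
with constants that depend only on the loss matrix. Thus a costly immediate signal and a cheap late signal can together give regret $\sqrt T$, although each alone forces regret of order at least $T^{2/3}$. We also determine the minimax regret against an adaptive adversary, where this gain disappears.

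## 1 Introduction

Feedback on a decision often arrives at several speeds. Consider a payment processor that must accept, reject or audit each transaction. An audit reveals at once whether the transaction is fraudulent, but it is expensive. Accepting the transaction reveals the same fact at no extra cost, but only after a dispute window of $d$ rounds.

Partial monitoring is the standard model for decisions with indirect feedback. Without delays, every finite game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ [2, 15]. Joulani, György and Szepesvári [14] added delays to the model. They showed that a regret bound $f(T)$ becomes $(d+1)f(T/(d+1))$ under a delay of $d$ rounds. This is optimal with full information [23], but it is not optimal for bandits [4]. To our knowledge, the minimax rate for general games has remained unknown, even when all signals have the same delay.

Existing theory offers the processor two options. It can rely on audits, which gives regret of order $T^{2/3}$. It can also wait for the disputes, which gives regret of order $\sqrt{dT}$. Once $d\ge T^{1/3}$, these bounds make the late labels look useless. This leads to the question that we study:

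> *How do the **content** and the **timing** of the signals together determine the minimax regret?*

### 1.1 Overview of results

We allow each round to produce any sequence of signals over the following rounds. What arrives, and when it arrives, may depend on both the action and the outcome.

Against an oblivious adversary, we prove the formula in the abstract (Theorem 1). The bounds match up to constants for every horizon and every signal schedule. Against an adaptive adversary, the second term becomes $\min\{\sqrt{d_{\rm loc}T},T^{2/3}\}$ (Theorem 2).

The table lists some special cases for $1\le d\le T$. A game is called easy or hard if its regret without delay is of order $\sqrt T$ or $T^{2/3}$, respectively.

| Feedback | Bound from earlier results | Oblivious minimax rate | Adaptive minimax rate |
|---|---|---|---|
| Easy game, common delay $d$ | $\sqrt{dT}$ | $\sqrt{dT}$ | $\sqrt{dT}$ |
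| Hard game, common delay $d$ | $d^{1/3}T^{2/3}$ | $T^{2/3}+\sqrt{dT}$ | $T^{2/3}+\sqrt{dT}$ |
| Hard at once, easy only after $d$ rounds | $\min\{\sqrt{dT},T^{2/3}\}$ | $\sqrt T+(dT)^{1/3}$ | $\min\{\sqrt{dT},T^{2/3}\}$ |

The last row covers the payment example. Against an oblivious adversary, any delay up to $\sqrt T$ costs only a constant factor there. The same effect occurs in prediction with $K$ experts. With $O(\sqrt{T\log K})$ timely observations, the undelayed rate is attainable for all delays up to order $\sqrt{T/\log K}$ (Proposition 2).

The main step is an analysis of a multiplicative update through a potential built from *future* losses. It shows that, over a limited window, the noise in the immediate signals is paid for by the gain from reacting to them. At the end of the window we discard that noise and use the slow signals in its place.

### 1.2 Related work

**Partial monitoring.** The classification of finite games was developed in [2, 6, 11, 15, 19]. We use its notions of cells, neighbors and observability, and its perturbation argument for lower bounds. Our estimator for locally observable games is a variant of the water transfer and minimax constructions of Lattimore and Szepesvári [16, 17]. We prove the versions that we need.

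**Delayed feedback.** Weinberger and Ordentlich [23] handle a fixed delay by interleaving copies of an algorithm, and Joulani et al. [14] extend this method to partial monitoring. Sharper results are available for bandits [4, 24], arm-dependent delays [21] and online convex optimization [20]. Our treatment of the delay $d_{\rm glo}$ follows the stability argument used in this literature. The dependence on $d_{\rm loc}$ needs a different method.

**Early information about late outcomes.** Proxies and intermediate observations are studied in [9, 18, 22], in models where an intermediate state links the action to the loss. Flaspohler et al. [10] bound the effect of delay by the error of hints about the missing losses. Our early estimates can have very large errors, and we make no statistical assumption on the outcomes. Label-efficient prediction [5] has timely queries but no late feedback.

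**Techniques.** Our fast update is the weighted-score update of Freeman et al. [12], a relative of Prod [7]. Increasing learning rates are known to produce negative regret terms [1, 3]. We use such a term to cancel the estimation variance. We also use the entropy perturbation argument of Holley and Stroock [13]. One of our lower bounds hides a change in a rarely inspected block, as in the bandit lower bound of [8].

## 2 Problem formulation

### 2.1 Finite games with delayed signals

There are $K$ actions and $M$ outcomes. Action $a$ has a loss vector $\ell_a\in[0,1]^M$. For each *age* $s\ge0$ there is a signal function $\Phi_s(a,x)$. The learner knows the losses, the signal functions and the horizon $T$.

In round $t$, the adversary chooses an outcome $x_t$ and the learner simultaneously chooses an action $A_t$. For every $s\ge 0$, the learner receives $\Phi_s(A_t,x_t)$, labeled with $t$, at the end of round $t+s$. A report that has not arrived is represented by a blank signal. The regret is
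$$R_T=\max_{a\in[K]}\ \mathbb E\sum_{t=1}^T\big(\ell_{A_t}(x_t)-\ell_a(x_t)\big).$$

An *oblivious* adversary chooses all outcomes in advance. An *adaptive* adversary may use $A_1,\dots,A_{t-1}$ to choose $x_t$. Either may randomize. We write $R_T^{\rm obl}$ and $R_T^{\rm adp}$ for the two minimax regrets.

### 2.2 Observability at a given age

The *cell* $C_a$ is the set of distributions $\lambda$ on $[M]$ for which $a$ minimizes $\langle\ell_a,\lambda\rangle$. Let $\Pi$ be the set of actions whose cells have dimension $M-1$, keeping one action for each distinct loss vector. These cells cover the simplex, so it suffices to compete with $\Pi$. If $|\Pi|=1$, the minimax regret is zero. We assume $|\Pi|\ge2$ throughout.

Actions $a,b\in\Pi$ are *neighbors* if $C_a\cap C_b$ has dimension $M-2$. Their *neighborhood* is
$$N_{ab}=\{c\in[K]:C_a\cap C_b\subseteq C_c\}.$$

Let $V_s(c)\subseteq\mathbb R^M$ be the space of functions of $x$ that are determined by $\Phi_0(c,x),\dots,\Phi_s(c,x)$. Let $V_{-1}(c)$ consist of the constant functions. At age $s$, the game is

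- *globally observable* if $\ell_a-\ell_b\in\sum_{c\in[K]}V_s(c)$ for all neighbors $a,b$;
- *locally observable* if $\ell_a-\ell_b\in\sum_{c\in N_{ab}}V_s(c)$ for all neighbors $a,b$.

Let $d_{\rm glo}$ and $d_{\rm loc}$ be the first ages in $\{0,\dots,T-1\}$ at which these properties hold. If there is no such age, the value is $T$. Then $0\le d_{\rm glo}\le d_{\rm loc}\le T$.

In the payment example, give accepting, rejecting and auditing the loss vectors $(0,1)$, $(1,0)$ and $(1,1)$. The first two actions are neighbors, and auditing lies outside their neighborhood. Hence $d_{\rm glo}=0$ and $d_{\rm loc}=d$.

## 3 Two regimes: oblivious and adaptive adversaries

The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ below depend only on the loss matrix. In particular, they do not depend on $T$ or on the signal functions. All proofs appear in Appendix A.

### 3.1 Preliminaries on loss estimation

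Each kind of observability provides an estimator. Only loss differences matter, so we say that a random vector *estimates* $y\in\mathbb R^\Pi$ if its mean differs from $y$ by a multiple of the all-ones vector.

**Proposition 1.** *Suppose $d_{\rm glo}<T$. There is $H\ge1$, depending only on the loss matrix, with the following property. For every $\gamma\in(0,1/2]$ and distribution $q$ on $\Pi$, there is a randomized rule for choosing an action, called "playing $q$". For every outcome $x$, with $y=(\ell_i(x))_{i\in\Pi}$, this rule satisfies:*

*(a) Its expected loss is at most $\langle q,y\rangle+\gamma$.*

*(b) From signals of age at most $d_{\rm glo}$, the learner can compute a vector $g$ that estimates $y$, with*
$$\|g\|_\infty\le H/\gamma,\qquad \mathbb P(g\ne0)\le\gamma.$$

*(c) If $d_{\rm loc}<T$, then from signals of age at most $d_{\rm loc}$ the learner can compute a vector $h$ that estimates $y$, with*
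$$\|h\|_\infty\le H/\gamma,\qquad \mathbb E[h(i)^2]\le \frac{H^2}{\max\{q(i),\gamma\}}\quad(i\in\Pi).$$

Appendix A.2 gives the construction. We call $g$ the *fast* estimate and $h$ the *slow* estimate. The fast estimate has variance of order $1/\gamma$. The slow estimate has bounded variance on every action of constant weight.

### 3.2 A general observation

The following informal statement summarizes the two theorems.

**Observation 1.** *A learner must react to recent losses and keep an accurate record of old ones.*

- *Against an oblivious adversary, the reaction only needs to be correct on average. Fast estimates can provide the reaction while slow estimates provide the record.*
- *An adaptive adversary can change course whenever the learner pays for information. Combining the two estimates then gives no better rate than using the better one alone.*

### 3.3 Oblivious adversaries

**Theorem 1.** *For every signal schedule and every $T\ge1$,*
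$$R_T^{\rm obl}=\Theta\Big(\sqrt{(d_{\rm glo}+1)T}+(d_{\rm loc}T)^{1/3}\Big).$$

We prove the theorem in Appendix A.3. Without delays, the pair $(d_{\rm glo},d_{\rm loc})$ equals $(0,0)$, $(0,T)$ or $(T,T)$. The formula then returns the classical rates $\sqrt T$, $T^{2/3}$ and $T$.

For the upper bound, set $W=\min\{d_{\rm loc}+1,T\}$, $\Lambda=1000K^2H^2$, and
$$\eta=\frac1{2\Lambda}\min\Big\{\big((d_{\rm glo}+1)T\big)^{-1/2},\ (WT)^{-1/3}\Big\},\qquad \gamma=\Lambda\max\{\eta,\eta^2W\}.\tag{1}$$
These choices give $\gamma\le1/2$ and $\eta d_{\rm glo}\le1/4$. Define learning rates that rise from $\eta$ to $2\eta$ by
$$\beta_t=\frac1{\eta_t}=\frac1\eta\Big(1-\frac t{2W}\Big),\qquad t=0,\dots,W.$$

> **Algorithm 1.** Divide the rounds into blocks of length $W$. The last block may be shorter. Let $p_1$ and $p_2$ be uniform on $\Pi$. In block $j$, number the rounds $t=1,\dots,n$ and proceed as follows.
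>
> 1. Set $q_1=p_j$. When the fast estimate $g_t$ arrives, compute
> $$q_{t+1}(i)=q_t(i)\Big(1-\eta_t\big(g_t(i)-\langle q_t,g_t\rangle\big)\Big).\tag{2}$$
> 2. In round $t$, play $q_{t'}$, where $t'=\max\{t-d_{\rm glo},1\}$.
> 3. If block $j+2$ exists, wait for the slow estimates of block $j$ and set
> $$p_{j+2}(i)\ \propto\ p_j(i)\exp\Big(-\eta\sum_{t=1}^n h_t(i)\Big).$$

Every quantity is available when it is needed. Update (2) preserves total mass, and it preserves positivity because $4\eta H/\gamma<1$. Fast estimates never enter the update in step 3.

The usual analysis of (2) charges a variance cost of order $\eta/\gamma$ in every round, which leads to regret $T^{2/3}$. Our potential charges only $(\eta/\gamma)\|u-q_t\|_1^2$, where $u$ is $q_t$ reweighted by the remaining losses of the block. This charge is small unless those losses favor some actions over others. When they do, the rising learning rate earns a gain of order $\mathrm{KL}(u\|q_t)/(\eta W)$. The gain covers the charge once $\gamma$ is a large enough multiple of $\eta^2W$.

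A second difficulty is that an action may lose its weight in the middle of a block and recover by the end. Its slow estimate is then inaccurate. We show that the remaining gain covers this error too.

When the late feedback is complete, the argument gives small explicit constants.

**Proposition 2.** *Consider prediction with $K\ge2$ experts and oblivious losses in $[0,1]$, where each loss vector is revealed after $d$ rounds. Suppose $T\ge1024\log K$ and $d+1\le\sqrt{T/\log K}$. Suppose also that the learner may query a loss vector and see it at the end of its round. Then regret at most $3\sqrt{T\log K}$ is achievable with $32\sqrt{T\log K}$ queries in expectation.*

The proof is in Appendix A.4. For fixed $K$, the late feedback alone gives regret of order $\sqrt{(d+1)T}$ [23], and the queries alone give order $T^{3/4}$ [5].

### 3.4 Adaptive adversaries

**Theorem 2.** *For every signal schedule and every $T\ge1$,*
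$$R_T^{\rm adp}=\Theta\Big(\sqrt{(d_{\rm glo}+1)T}+\min\big\{\sqrt{d_{\rm loc}T},\ T^{2/3}\big\}\Big).$$

We prove the theorem in Appendix A.5. In the lower bound, the adversary favors one action during a block and stops doing so as soon as the learner pays to find out which.

In the payment example with $d=\sqrt T$, the oblivious rate is $\sqrt T$ and the adaptive rate is $T^{2/3}$. Obliviousness is therefore essential in Theorem 1. When all signals share one delay, the two formulas have the same order.

## 4 Discussion

For a fixed loss matrix, the whole signal schedule affects the order of the minimax regret through just two ages. Against an oblivious adversary, they have different prices. The delay until learning is possible at all enters through a square root. The delay until learning is cheap enters through a cube root.

**Limitations.** The constants in Theorems 1 and 2 are not optimized and may grow quickly with the size of the game. The sampling rule solves a finite matrix game, which can be large. Signals are deterministic functions of the action, the outcome and the age, and these functions are known. Our guarantees are in expectation.

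**Open problems.** It would be useful to find the sharp dependence on the game and an efficient sampling rule. Another question is which rates occur in games with infinitely many actions.

## Appendix A. Proofs

### A.1 Preliminaries

#### A.1.1 Notation

Write $y_t=(\ell_i(x_t))_{i\in\Pi}$. Let $\mathbb E_t$ denote expectation conditional on $x_t$ and on everything that happened before round $t$, whether or not the learner has observed it.

For a positive distribution $q$, a vector $F$ and $\beta>0$, define
$$\varphi_\beta(q,F)=-\beta\log\sum_i q(i)e^{-F(i)/\beta}.$$
If $u_\beta\propto q\,e^{-F/\beta}$, direct calculation gives
$$\varphi_\beta(q,F)=\langle u_\beta,F\rangle+\beta\,\mathrm{KL}(u_\beta\|q),\qquad \frac{\partial}{\partial\beta}\varphi_\beta(q,F)=\mathrm{KL}(u_\beta\|q).\tag{3}$$

Each space $V_s(c)$ is determined by a partition of $[M]$. The tuple $(V_s(c))_{c\in[K]}$ therefore has finitely many possible values. Any positive constant determined by the loss matrix and such a tuple is bounded above and below in terms of the loss matrix alone.

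#### A.1.2 Basic inequalities

We use $e^z\le1+z+z^2$ for $|z|\le1$, and $-\log(1-z)\le z+z^2$ for $|z|\le1/2$. We also use Pinsker's inequality, Hoeffding's lemma and the following two facts.

**Fact 1** (after [13]). *Let $q,r$ be positive distributions and $f$ a positive vector. Put $q^f\propto qf$, $r^f\propto rf$, and $\rho=\max_i\frac{q(i)}{r(i)}\big/\min_i\frac{q(i)}{r(i)}$. Then $\mathrm{KL}(q^f\|q)\ge \mathrm{KL}(r^f\|r)/\rho$.*

*Proof.* We have
$$\mathrm{KL}(q^f\|q)=\frac1{\langle q,f\rangle}\min_{c>0}\sum_i q(i)\Big(f(i)\log\frac{f(i)}c-f(i)+c\Big).$$
Every bracket is nonnegative. Bound $q$ below by $r\min_i(q(i)/r(i))$ in the sum, and above by $r\max_i(q(i)/r(i))$ in the denominator. ∎

**Fact 2.** *If $Z_+,Z_-\ge0$, $Z_++Z_-\ge z$ and $\mathrm{TV}(P_+,P_-)\le1/2$, then $\max\{\mathbb E_+Z_+,\mathbb E_-Z_-\}\ge z/4$.*

*Proof.* Integrate $Z_++Z_-$ against $\min\{P_+,P_-\}$, which has mass at least $1/2$. ∎

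#### A.1.3 Geometry of the cells

The next fact is standard [2, 16]. Call $\lambda$ *generic* if the values $\langle\ell_i,\lambda\rangle$, $i\in\Pi$, are distinct. Generic distributions are dense.

**Fact 3.**

*(a) Let $a,b$ be neighbors. For $c\in N_{ab}$, the vector $\ell_c$ is a convex combination of $\ell_a$ and $\ell_b$. There is a positive distribution $\lambda_0$ whose set of optimal actions is exactly $N_{ab}$.*

*(b) Let $\lambda$ be generic. Every $i\in\Pi$ is joined to the $\lambda$-optimal action in $\Pi$ by a path of neighbors along which the expected loss under $\lambda$ decreases.*

*Proof.* (a) The linear span of $C_a\cap C_b$ is the hyperplane orthogonal to $\ell_a-\ell_b$. Hence $\ell_c=\ell_b+\alpha(\ell_a-\ell_b)$ for some $\alpha$. The function $\langle\ell_a-\ell_b,\cdot\rangle$ is positive somewhere in $C_b$ and negative somewhere in $C_a$. Optimality at these two points gives $0\le\alpha\le1$.

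Take $\lambda_0$ in the relative interior of $C_a\cap C_b$. A linear function that is nonnegative on this set and zero at $\lambda_0$ is zero on the whole set. Applying this to $\ell_c-\ell_a$ identifies the optimal actions. If $\lambda_0(x)=0$, applying it to coordinate $x$ shows that $\ell_a-\ell_b$ is a multiple of a coordinate vector. This contradicts the sign change above.

(b) Consider the nonempty intersections $C_a\cap C_b$, with $a,b\in\Pi$, of dimension at most $M-3$. The affine hull of such a set together with $\lambda$ has dimension at most $M-2$. Choose a generic $\mu\in C_i$ outside all these hulls. The segment from $\mu$ to $\lambda$ then avoids all these intersections.

Consecutive optimal actions in $\Pi$ along the segment are therefore neighbors. At each change, the new action's expected loss has the smaller slope, so it is smaller at $\lambda$. ∎

#### A.1.4 Properties of a block

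Fix the outcome sequence and a block of Algorithm 1 with $n\le W$ rounds. Condition on everything before the block, and let $p$ be its starting distribution. Define
$$Y=\sum_{t=1}^n y_t,\qquad w\propto p\,e^{-\eta Y},\qquad r_1=p,\qquad r_{t+1}\propto r_t\,e^{-\eta_ty_t},$$
$$G=\frac1{8K\eta W}\sum_{t=1}^n\mathrm{KL}(w\|r_t).$$
These quantities are deterministic. The first property says that $q_t$ stays within a moderate factor of its noiseless counterpart $r_t$.

**Proposition 3.** *Let $\rho_t=\max_i\frac{q_t(i)}{r_t(i)}\big/\min_i\frac{q_t(i)}{r_t(i)}$. Then $\mathbb E\rho_t^2\le2K^2$ for all $t\le n$.*

The second says that the fast update earns a gain of $G$.

**Proposition 4.** $\displaystyle\ \mathbb E\sum_{t=1}^n\langle q_t,y_t\rangle\le\varphi_{1/\eta}(p,Y)+\eta n-G.$

The third says that this gain covers the error in the slow estimates.

**Proposition 5.** *Suppose $d_{\rm loc}<T$, and let $\widehat Y=Y+\sum_{t=1}^n(h_t-\mathbb E_th_t)$. Then*
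$$\varphi_{1/\eta}(p,Y)\le\mathbb E\,\varphi_{1/\eta}(p,\widehat Y)+30K^2H^2\eta n+G.$$

These propositions are proved in Appendix A.6.

### A.2 Proof of Proposition 1

**The sampling rule.** First suppose $d_{\rm loc}<T$. Each generic $\lambda$ determines a *plan* $\sigma$. The plan consists of the $\lambda$-optimal action $o\in\Pi$ and the sets
$$S_i=\{c\in[K]:\langle\ell_c,\lambda\rangle\le\langle\ell_i,\lambda\rangle\},\qquad i\in\Pi.$$
There are finitely many plans. Put $P_\sigma=\sum_i q(i)\,\mathrm{Unif}(S_i)$.

For generic $\lambda$, its own plan gives a distribution $P_\sigma$ whose expected loss under $\lambda$ is at most that of $q$. By continuity, some plan has this property for every $\lambda$. The minimax theorem gives a distribution $\nu$ over plans such that
$$\mathbb E_{\sigma\sim\nu}\sum_cP_\sigma(c)\ell_c(x)\le\sum_iq(i)\ell_i(x)\qquad\text{for every }x.$$

Draw $\sigma\sim\nu$. With probability $\gamma$, *explore* by drawing $A$ uniformly from $[K]$. Otherwise draw $A\sim P_\sigma$. If $d_{\rm loc}=T$, use $q$ in place of $P_\sigma$. This proves (a).

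**The fast estimate.** Fix $i_0\in\Pi$. The neighbor graph is connected by Fact 3(b). Global observability therefore gives $f_{i,c}\in V_{d_{\rm glo}}(c)$ with $\sum_cf_{i,c}=\ell_i-\ell_{i_0}$. Set
$$g(i)=\mathbf 1\{\text{explore}\}\,Kf_{i,A}(x)/\gamma.$$
Its mean is $y(i)-y(i_0)$.

**The slow estimate.** By Fact 3, every neighborhood along the decreasing path from $i$ to $o$ is contained in $S_i$. Local observability gives $f^\sigma_{i,c}\in V_{d_{\rm loc}}(c)$, equal to zero for $c\notin S_i$, with $\sum_cf^\sigma_{i,c}=\ell_i-\ell_o$. Set
$$h(i)=\frac{f^\sigma_{i,A}(x)}{\pi(A)},\qquad \pi(c)=\frac\gamma K+(1-\gamma)P_\sigma(c).$$
Given $\sigma$, its mean is $y(i)-y(o)$. Thus $h$ estimates $y$.

**The bounds.** Let $f_{\max}\ge1$ bound the absolute values of all these functions. Both estimates are at most $Kf_{\max}/\gamma$ in absolute value. For $c\in S_i$ we have $\pi(c)\ge\max\{q(i),\gamma\}/(2K)$, so
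$$\mathbb E[h(i)^2]\le\frac{2K^2f_{\max}^2}{\max\{q(i),\gamma\}}.$$
Take $H=2Kf_{\max}$. By Appendix A.1.1, $f_{\max}$ can be chosen to depend only on the loss matrix. ∎

### A.3 Proof of Theorem 1

**Upper bound.** If $d_{\rm glo}=T$, the bound $R_T\le T$ suffices. Otherwise run Algorithm 1. It is enough to treat a fixed outcome sequence.

By Proposition 1(b), $\mathbb E\|q_{t+1}-q_t\|_1\le4\eta H$. By Proposition 1(a), the expected loss in round $t$ of a block is therefore at most
$$\gamma+\mathbb E\langle q_{t'},y_t\rangle\le\gamma+4\eta Hd_{\rm glo}+\mathbb E\langle q_t,y_t\rangle.\tag{4}$$

Suppose $d_{\rm loc}<T$. Combine (4) with Propositions 4 and 5, so that $G$ cancels. The expected loss of block $j$, which has $n_j$ rounds, is at most
$$\mathbb E\,\varphi_{1/\eta}(p_j,\widehat Y_j)+n_j\big(\gamma+O(\eta(d_{\rm glo}+1))\big).$$

The vector $\widehat Y_j$ differs from the sum of the slow estimates by a multiple of the all-ones vector. Hence $p_{j+2}\propto p_je^{-\eta\widehat Y_j}$. The potentials telescope, and for each $i\in\Pi$,
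$$\sum_{j\text{ odd}}\varphi_{1/\eta}(p_j,\widehat Y_j)=\varphi_{1/\eta}\Big(p_1,\sum_{j\text{ odd}}\widehat Y_j\Big)\le\sum_{j\text{ odd}}\widehat Y_j(i)+\frac{\log K}\eta.$$
The same holds for even blocks. Since $\mathbb E\widehat Y_j=Y_j$,
$$R_T\le\frac{2\log K}\eta+\gamma T+O\big(\eta(d_{\rm glo}+1)T\big).\tag{5}$$

If $d_{\rm loc}=T$, there is a single block, and (5) follows from (4) and Proposition 4 alone. Substituting (1) into (5) gives $O(\sqrt{(d_{\rm glo}+1)T}+(WT)^{1/3})$. This is the claimed bound, because $W\le d_{\rm loc}+1$.

**A family of outcome distributions.** We make the following construction twice. In the *global* version, $d=d_{\rm glo}$ and $\mathcal S=[K]$. In the *local* version, $d=d_{\rm loc}$ and $\mathcal S=N_{ab}$.

By the definition of $d$, there are neighbors $a,b$ with
$$\ell_a-\ell_b\notin U:=\sum_{c\in\mathcal S}V_{d-1}(c).$$
For $d=0$, this holds because neighbors exist and their loss difference changes sign.

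Choose $v\perp U$ with $2\kappa:=\langle\ell_a-\ell_b,v\rangle>0$. The entries of $v$ sum to zero, since $U$ contains the constants. Take $\lambda_0$ from Fact 3(a) and put $\lambda_\theta=\lambda_0+\theta v$. Call the actions outside $N_{ab}$ *costly*.

Scale $v$ down until two conditions hold. First, $|v|\le\lambda_0/2$ entrywise. Second, for all $|\theta|\le1$, every costly action is worse than both $a$ and $b$ by at least $\kappa$ under $\lambda_\theta$. By Appendix A.1.1, we may take $\kappa=\Omega(1)$.

For $c\in N_{ab}$, write $\ell_c=\frac{1+z_c}2\ell_a+\frac{1-z_c}2\ell_b$ with $|z_c|\le1$. For costly $c$, set $z_c=0$. Then:

- **(L1)** For $c\in\mathcal S$, the joint law of its signals of age below $d$ is the same under every $\lambda_\theta$.
- **(L2)** For $0\le\theta\le1$, action $c$ has expected regret at least $\kappa\theta(1+z_c)$ against $b$ under $\lambda_\theta$. It has expected regret at least $\kappa\theta(1-z_c)$ against $a$ under $\lambda_{-\theta}$. Both regrets are at least $\kappa$ if $c$ is costly.
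- **(L3)** For $|\theta|\le 1$, $\mathrm{KL}(\lambda_0\|\lambda_\theta)\le\sum_x\theta^2v(x)^2/\lambda_\theta(x)\le\theta^2/2$.

Property (L1) holds because the indicator of each signal pattern belongs to $U$.

Each lower bound uses $B=\lfloor T/W\rfloor\ge T/(2W)$ blocks of some length $W\le\min\{d+1,T\}$. Leftover outcomes are drawn from $\lambda_0$ and contribute nonnegative expected regret. The actions in a block can depend on signals from that block only at ages below $d$.

**Lower bound $\sqrt{(d_{\rm glo}+1)T}$.** Use the global construction with $W=\min\{d_{\rm glo}+1,T\}$, and put $\varepsilon=(8B)^{-1/2}$. Under $P_\pm$, draw independent signs $s_1,\dots,s_B$ with mean $\pm\varepsilon$. Draw the outcomes in block $j$ independently from $\lambda_{s_j}$.

The two laws differ only through the signs. Their KL divergence is
$$B\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4B\varepsilon^2=\frac12,$$
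so $\mathrm{TV}(P_+,P_-)\le1/2$.

By (L1) and induction over the rounds of block $j$, the actions in that block are independent of $s_j$. Given $A_t$, the outcome $x_t$ thus has law $\lambda_{\pm\varepsilon}$. By (L2), the regret under $P_\pm$ is at least the expectation of
$$Z_\pm=\kappa\varepsilon\sum_{t\le BW}(1\pm z_{A_t}).$$
Fact 2 gives regret at least $\kappa\varepsilon BW/2\ge\kappa\sqrt{WT}/8$ under one of the two laws.

**Lower bound $(d_{\rm loc}T)^{1/3}$.** Use the local construction with $W=\min\{d_{\rm loc}+1,T\}$. If $W<\sqrt T$, then $(d_{\rm loc}T)^{1/3}\le\sqrt T$ and the previous bound suffices. Otherwise put $\theta=(B/W)^{1/3}\le1$, so that
$$B/\theta^2=\theta W\ge(WT/2)^{1/3}.$$

Let $R$ be the learner's worst-case regret, and suppose $R\le\kappa B/(4\theta^2)$. Let $P_0$ draw every outcome independently from $\lambda_0$. By (L2), the expected number of costly actions under $P_0$ is at most $R/\kappa$. Some block $j$ therefore has at most $1/(4\theta^2)$ of them in expectation.

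Let $P_\pm$ use $\lambda_{\pm\theta}$ in block $j$ and $\lambda_0$ elsewhere. Consider the record consisting of the learner's random seed, all outcomes before block $j$, and the following data from each round of block $j$:

- the outcome, if the action is costly;
- the signals of age below $d$, otherwise.

This record determines the actions in block $j$. By the chain rule, (L1) and (L3), the KL divergence between its laws under $P_0$ and $P_\pm$ is at most $\frac1{4\theta^2}\cdot\frac{\theta^2}2=\frac18$. Its laws under $P_+$ and $P_-$ are thus within total variation $1/2$.

Rounds outside block $j$ have nonnegative expected regret against both $a$ and $b$. Apply Fact 2 to $Z_\pm=\kappa\theta\sum_{t\in\text{block }j}(1\pm z_{A_t})$. This gives $R\ge\kappa\theta W/2$, which contradicts our supposition. Hence $R>\frac\kappa4(WT/2)^{1/3}$.

Both constructions are oblivious. The larger of the two lower bounds is at least half their sum. ∎

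### A.4 Proof of Proposition 2

Set $\eta=\sqrt{(\log K)/T}$, $W=d+1$ and $\gamma=32\eta\le1$. Query each round independently with probability $\gamma$, and put $g_t=\mathbf 1\{\text{query}\}\,y_t/\gamma$. Run Algorithm 1 over all $K$ experts with $h_t=y_t$, drawing the expert directly from $q_t$.

Since $\eta W\le1$, condition (6) below holds with $H=1$. By (7), the expected loss in block $j$ is at most $\varphi_{1/\eta}(p_j,Y_j)+\eta n_j$. Telescoping as in Appendix A.3 gives regret at most $2(\log K)/\eta+\eta T=3\sqrt{T\log K}$. ∎

### A.5 Proof of Theorem 2

**Upper bound from fast estimates.** We may assume $d_{\rm glo}<T$. Run (2) over the whole horizon from the uniform distribution, and play $q_{t'}$ in round $t$. Use the exploration probability and constant rate
$$\gamma=\tfrac12T^{-1/3},\qquad \eta=\frac1{8H}\min\Big\{T^{-2/3},\big((d_{\rm glo}+1)T\big)^{-1/2}\Big\}.$$

Let $\xi_t(i)=\eta(g_t(i)-\langle q_t,g_t\rangle)$. Then $|\xi_t(i)|\le1/2$ and $\mathbb E_t\xi_t(i)^2\le4\eta^2H^2/\gamma$. Also
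$$\log K\ge\log\frac{q_{T+1}(i)}{q_1(i)}\ge-\sum_t\xi_t(i)-\sum_t\xi_t(i)^2.$$
Take expectations and apply (4), whose proof does not use obliviousness. We obtain
$$R_T\le\frac{\log K}\eta+\frac{4\eta H^2T}\gamma+\gamma T+4\eta Hd_{\rm glo}T=O\Big(\sqrt{(d_{\rm glo}+1)T}+T^{2/3}\Big).$$

**Upper bound from slow estimates.** Suppose $d_{\rm loc}<T$, and split the rounds into residue classes modulo $d_{\rm loc}+1$. In each class, play exponential weights on the slow estimates of its earlier rounds. Use $\eta=\sqrt{(d_{\rm loc}+1)/T}/(2H)$ and $\gamma=\eta H$.

Since $\|\eta h_t\|_\infty\le1$, the weights $q_t$ in each class satisfy the standard inequality
$$\sum_t\big(\langle q_t,h_t\rangle-h_t(i)\big)\le\frac{\log K}\eta+\eta\sum_t\sum_kq_t(k)h_t(k)^2.$$
Proposition 1 then gives
$$R_T\le\frac{(d_{\rm loc}+1)\log K}\eta+\eta KH^2T+\gamma T=O\Big(\sqrt{(d_{\rm loc}+1)T}\Big).$$
The better of these two algorithms attains the claimed upper bound.

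**Lower bound.** Theorem 1 supplies the term $\sqrt{(d_{\rm glo}+1)T}$. For the other term, use the local construction with
$$W=\min\{d_{\rm loc}+1,\lceil T^{1/3}\rceil\},\qquad\varepsilon=(8B)^{-1/2}.$$

Call a round of a block *live* if no costly action was played earlier in that block. Under $P_\pm$, draw independent signs $s_j$ with mean $\pm\varepsilon$. In block $j$, draw outcomes from $\lambda_{s_j}$ in live rounds and from $\lambda_0$ otherwise. This adversary uses only past actions. As before, $\mathrm{TV}(P_+,P_-)\le1/2$.

By (L1), for $t$ in block $j$, each event $\{t\text{ is live},\,A_t=c\}$ is independent of $s_j$. On this event, $x_t$ has law $\lambda_{\pm\varepsilon}$. By (L2), the regret under $P_\pm$ is at least the expectation of
$$Z_\pm=\kappa\varepsilon\sum_{t\text{ live},\ A_t\in N_{ab}}(1\pm z_{A_t})+\kappa\cdot\#\{\text{blocks with a costly action}\}.$$

Every block contributes at least $2\kappa\min\{\varepsilon W,1\}$ to $Z_++Z_-$. Fact 2 gives regret at least
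$$\frac\kappa2B\min\{\varepsilon W,1\}\ge\frac\kappa8\min\Big\{\sqrt{WT},\frac TW\Big\}\ge\frac\kappa{16}\min\big\{\sqrt{d_{\rm loc}T},T^{2/3}\big\}.\qquad∎$$

### A.6 Proofs of the properties of a block

#### A.6.1 Proof of Proposition 3

Put $\xi_t(i)=\eta_t(g_t(i)-\langle q_t,g_t\rangle)$. By Proposition 1(b) and (1),
$$|\xi_t(i)|\le\frac{4\eta H}\gamma\le0.01,\qquad \mathbb E_t\xi_t(i)^2\le\omega:=\frac{16\eta^2H^2}\gamma\le\frac{0.016}W.$$

Fix $i,k\in\Pi$ and define
$$Z_t=\frac{q_t(i)\,r_t(k)}{q_t(k)\,r_t(i)},\qquad \zeta_t=\xi_t(i)-\xi_t(k)-\eta_t\big(y_t(i)-y_t(k)\big).$$
Then $Z_1=1$, $\mathbb E_t\zeta_t=0$, $|\zeta_t|\le0.04$ and $\mathbb E_t\zeta_t^2\le4\omega$. The two updates give
$$\frac{Z_{t+1}}{Z_t}=\frac{1-\xi_t(i)}{1-\xi_t(k)}\,e^{\eta_t(y_t(i)-y_t(k))}\le e^{-\zeta_t+\xi_t(k)^2}.$$

For $X=2(\xi_t(k)^2-\zeta_t)$, we have $|X|\le1$, $\mathbb E_tX\le2\omega$ and $\mathbb E_tX^2\le33\omega$. Hence $\mathbb E_tZ_{t+1}^2\le(1+35\omega)Z_t^2$, and $\mathbb EZ_t^2\le e^{0.56}\le2$. Finally, $\rho_t^2$ is at most the sum of $Z_t^2$ over all pairs $(i,k)$. ∎

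#### A.6.2 Proof of Proposition 4

Let $F_t=\sum_{s=t}^ny_s$, with $F_{n+1}=0$. Let $\delta=\beta_{t-1}-\beta_t=1/(2\eta W)$. By (3),
$$\Gamma_t(q):=\varphi_{\beta_{t-1}}(q,F_t)-\varphi_{\beta_t}(q,F_t)=\int_{\beta_t}^{\beta_{t-1}}\mathrm{KL}(u_\beta\|q)\,d\beta\ \ge0,$$
where $u_\beta\propto q\,e^{-F_t/\beta}$.

**Cancelling the variance.** This step uses only the properties of $g_t$ in Proposition 1(b) and the condition
$$32H^2\max\{\eta,\eta^2W\}\le\gamma\le1.\tag{6}$$
We show that
$$\mathbb E\sum_{t=1}^n\langle q_t,y_t\rangle\le\varphi_{1/\eta}(p,Y)+\eta n-\frac12\sum_{t=1}^n\mathbb E\,\Gamma_t(q_t).\tag{7}$$

Define $\Psi_t=\varphi_{\beta_{t-1}}(q_t,F_t)$. Then $\Psi_1=\varphi_{1/\eta}(p,Y)$ and $\Psi_{n+1}=0$.

Fix $t$ and let $u\propto q_te^{-\eta_tF_{t+1}}$. Because the outcome sequence is fixed, $u$ is determined before round $t$. This is where obliviousness is essential. Update (2) gives the identity
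$$\Psi_{t+1}=\varphi_{\beta_t}(q_t,F_{t+1})-\beta_t\log\big(1-\eta_t\langle u-q_t,g_t\rangle\big).$$

We have $|\eta_t\langle u-q_t,g_t\rangle|\le4\eta H/\gamma\le1/2$. The entries of $u-q_t$ sum to zero, so the common shift in the mean of $g_t$ has no effect. Therefore
$$\mathbb E_t\Psi_{t+1}\le\varphi_{\beta_t}(q_t,F_{t+1})+\langle u-q_t,y_t\rangle+\frac{2\eta H^2}\gamma\|u-q_t\|_1^2.$$

By Hoeffding's lemma,
$$\varphi_{\beta_t}(q_t,F_t)-\varphi_{\beta_t}(q_t,F_{t+1})=-\beta_t\log\sum_iu(i)e^{-\eta_ty_t(i)}\ge\langle u,y_t\rangle-\frac\eta4.$$
Combining the last two displays yields
$$\langle q_t,y_t\rangle+\mathbb E_t\Psi_{t+1}\le\Psi_t-\Gamma_t(q_t)+\frac\eta4+\frac{2\eta H^2}\gamma\|u-q_t\|_1^2.\tag{8}$$

We now compare $u$ with $u_\beta\propto q_te^{-F_t/\beta}$ for $\beta\in[\beta_t,\beta_{t-1}]$. We have $\eta_t-\eta_{t-1}=\delta\eta_t\eta_{t-1}\le2\eta/W$. Hence every entry of
$$F_t/\beta-\eta_tF_{t+1}=y_t/\beta-(\eta_t-1/\beta)F_{t+1}$$
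lies in $[-2\eta,2\eta]$. It follows that $u\ge e^{-4\eta}u_\beta$ entrywise, and so $\|u-u_\beta\|_1\le8\eta$.

Pinsker's inequality gives $\|u-q_t\|_1^2\le4\,\mathrm{KL}(u_\beta\|q_t)+128\eta^2$. Averaging over $\beta$,
$$\|u-q_t\|_1^2\le8\eta W\,\Gamma_t(q_t)+128\eta^2.$$
By (6), the last term in (8) is at most $\Gamma_t(q_t)/2+8\eta^2$, and $8\eta^2\le\eta/4$. Summing (8) over $t$ proves (7).

**Removing the noise from the gain.** Applying Fact 1 inside the integral gives $\Gamma_t(q_t)\ge\Gamma_t(r_t)/\rho_t$. By Jensen's inequality and Proposition 3,
$$\mathbb E\,\Gamma_t(q_t)\ge\frac{\Gamma_t(r_t)}{\sqrt{\mathbb E\rho_t^2}}\ge\frac{\Gamma_t(r_t)}{2K}.\tag{9}$$

**Evaluating the noiseless gain.** Let $m_t=\varphi_{\beta_t}(r_t,y_t)$. The definition of $r_{t+1}$ gives
$$\varphi_{\beta_t}(r_t,F_t)=m_t+\varphi_{\beta_t}(r_{t+1},F_{t+1}).$$
Telescoping and using (3),
$$\sum_{t=1}^n\big(m_t+\Gamma_t(r_t)\big)=\varphi_{\beta_0}(p,Y)=\langle w,Y\rangle+\beta_0\,\mathrm{KL}(w\|p).$$

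The same definition also gives
$$m_t=\langle w,y_t\rangle+\beta_t\big(\mathrm{KL}(w\|r_t)-\mathrm{KL}(w\|r_{t+1})\big).$$
Sum this identity by parts and subtract it from the previous one. The result is
$$\sum_{t=1}^n\Gamma_t(r_t)=\delta\sum_{t=1}^n\mathrm{KL}(w\|r_t)+\beta_n\,\mathrm{KL}(w\|r_{n+1})\ge4KG.$$
Together with (7) and (9), this proves the proposition. ∎

#### A.6.3 Proof of Proposition 5

Let $D_t=\sum_{s\le t}(h_s-\mathbb E_sh_s)$, so that $\widehat Y=Y+D_n$. Using $\log z\le z-1$,
$$\varphi_{1/\eta}(p,Y)-\mathbb E\,\varphi_{1/\eta}(p,\widehat Y)=\frac1\eta\,\mathbb E\log\sum_iw(i)e^{-\eta D_n(i)}\le\frac1\eta\sum_iw(i)\big(\mathbb Ee^{-\eta D_n(i)}-1\big).\tag{10}$$

Fix $i$. The martingale $D_t(i)$ has increments of size at most $2H/\gamma\le1/(2\eta)$. Their conditional variances are at most
$$v_t:=\frac{H^2}{\max\{q_{t'}(i),\gamma\}}\le\frac{H^2}\gamma.$$
Thus $\mathbb Ee^{-2\eta D_t(i)}\le(1+4\eta^2H^2/\gamma)^W\le2$. By Cauchy–Schwarz,
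$$\mathbb Ee^{-\eta D_t(i)}-\mathbb Ee^{-\eta D_{t-1}(i)}\le\eta^2\,\mathbb E\big[e^{-\eta D_{t-1}(i)}v_t\big]\le\eta^2\sqrt{2\,\mathbb Ev_t^2}.\tag{11}$$

Since $q_{t'}$ and $r_{t'}$ are distributions, $q_{t'}(i)\ge r_{t'}(i)/\rho_{t'}$. Also $r_t(i)\le e^{2\eta d_{\rm glo}}r_{t'}(i)\le2r_{t'}(i)$. Hence
$$v_t\le\frac{2\rho_{t'}H^2}{\max\{r_t(i),\gamma\}}.$$
By Proposition 3 and (11), the right side of (10) is at most
$$4KH^2\eta\sum_{t=1}^n\sum_i\frac{w(i)}{\max\{r_t(i),\gamma\}}.\tag{12}$$

Write $\mathrm{KL}(w\|r_t)$ as the sum of the nonnegative terms $w(i)\log\frac{w(i)}{r_t(i)}-w(i)+r_t(i)$. If $w(i)>e^2r_t(i)$, the $i$th term is at least $w(i)$. Otherwise $w(i)/r_t(i)\le e^2$. Therefore
$$\sum_i\frac{w(i)}{\max\{r_t(i),\gamma\}}\le e^2K+\frac{\mathrm{KL}(w\|r_t)}\gamma.$$

Since $\gamma\ge32K^2H^2\eta^2W$, expression (12) is at most $30K^2H^2\eta n+G$. ∎
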